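\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fhat}{\hat{\mathbb{F}}_n}
\newcommand{\V}{\mathscr{V}}
\newcommand{\pto}{\overset{p}{\to}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Consistency Proof for the Residual Bootstrap\\ for Conditional Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of \citet{BHS} that the fixed-design residual bootstrap is consistent for the two-step estimator behind the conditional Value-at-Risk. The original sample and the bootstrap sample are treated as two instances of one model. The estimator is linearized under a local condition on the innovation distribution. This condition requires no density and is inherited by the empirical distribution of the residuals, so the same argument can be applied twice. The proof also removes the assumption that volatility is monotone in the parameter, and it halves the moment orders imposed on the volatility process.
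\end{abstract}

\section{Introduction}\label{sec:intro}

Financial institutions commonly measure market risk by the conditional Value-at-Risk (VaR). In a GARCH-type model it is determined by a volatility parameter and a quantile of the innovations. These are usually estimated in two steps, first by Gaussian quasi-maximum likelihood (QML) and then by an empirical quantile of the residuals. The limit distribution, derived by \citet{FZ15}, involves the unknown innovation density, which makes the bootstrap an attractive way of assessing the estimation error.

\citet{BHS}, henceforth BHS, prove that a fixed-design residual bootstrap reproduces this limit (their Theorem 3).\footnote{Results of BHS are numbered as in arXiv:1808.09125.} The difficulty is that the bootstrap innovations are discrete, while the usual analysis of a quantile relies on a density. BHS split the bootstrap quantile criterion into five terms and apply a theorem on minimizers of convex processes. Their argument rests on the limit theory of \citet{FZ15} and on ten lemmas. One of these controls the oscillation of the residual empirical process in seven steps, using a fourth-moment martingale inequality, a strong approximation by Brownian bridges and a lemma of \citet{Bahadur}. Another shows that one of the five terms has a Gamma limit. Both use the assumption that volatility is monotone in the parameter.

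This paper gives a proof that needs none of these devices. Its starting point is that the density matters only through one consequence: the innovation distribution function is asymptotically linear on the scale $n^{-1/2}$ around the quantile. A step function can have this property too. We show that if the distribution function of the innovations has it, then so does the empirical distribution function of the residuals, and the calculation that shows this also linearizes the residual quantile. Applied to the original sample, the calculation thus verifies its own hypothesis for the bootstrap sample. Applied again, it yields the theorem. Only $O_p(\sqrt n)$ observations fall in the relevant window, so a variance bound is enough to count them. No asymptotic result on volatility models or residual processes is taken as given.

The individual techniques are classical. The use of a variance bound and monotonicity to linearize a sample quantile is due to \citet{Ghosh}. Bracketing an estimated parameter on a finite grid is standard in regression \citep{Bickel}, and \citet{KO} treat dependent residuals by martingale methods. For the QML step we follow \citet{Wald} and \citet{FZ04}. Regarding the bootstrap as the original experiment under a nearby distribution goes back at least to \citet{BF}. Our contribution is the inherited condition, (C2) below, and the resulting reduction of the theorem to one pair of lemmas used twice.

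Sections \ref{sec:model} and \ref{sec:est} introduce the model, the estimator and the assumptions. Section \ref{sec:boot} describes the bootstrap, sets up the common framework and states the main result. Section \ref{sec:concl} offers some final comments. The main results are proven in Appendix \ref{app:main} from four lemmas, which are proven in Appendix \ref{app:aux}.

\section{Model}\label{sec:model}

Let the returns follow
\begin{align}\label{eq:model}
\epsilon_t=\sigma_t(\theta_0)\eta_t,\qquad \sigma_t(\theta)=\sigma(\epsilon_{t-1},\epsilon_{t-2},\dots;\theta),\qquad t\in\mathbb{Z},
\end{align}
where $\sigma:\R^\infty\times\Theta\to(0,\infty)$ is a known measurable function and $\theta_0\in\Theta\subset\R^r$. The innovations $\eta_t$ are independent and identically distributed (iid) with distribution function (cdf) $F$. GARCH and threshold GARCH models are of this form. Write $\mathcal F_t$ for the $\sigma$-algebra generated by $\{\epsilon_j:j\le t\}$. Fix $\alpha\in(0,1)$ and put $\xi_\alpha=\inf\{x:F(x)\ge\alpha\}$. Given $\mathcal F_n$, the VaR of $\epsilon_{n+1}$ at level $\alpha$ equals $-\xi_\alpha\sigma_{n+1}(\theta_0)$, so the quantities to be estimated are $\theta_0$ and $\xi_\alpha$.

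\section{Estimation}\label{sec:est}

Only $\epsilon_1,\dots,\epsilon_n$ are observed. With fixed starting values $\tilde\epsilon_0,\tilde\epsilon_{-1},\dots$, set $\tilde\sigma_t(\theta)=\sigma(\epsilon_{t-1},\dots,\epsilon_1,\tilde\epsilon_0,\tilde\epsilon_{-1},\dots;\theta)$. The two steps are
\begin{align}
\hat\theta_n&\in\arg\min_{\theta\in\Theta}\frac1n\sum_{t=1}^n\bigg(\frac{\epsilon_t^2}{2\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t(\theta)\bigg),\label{eq:qml}\\
\hat\xi_{n,\alpha}&\in\arg\min_{z\in\R}\frac1n\sum_{t=1}^n(\hat\eta_t-z)\big(\alpha-\ind_{\{\hat\eta_t<z\}}\big),\qquad \hat\eta_t=\frac{\epsilon_t}{\tilde\sigma_t(\hat\theta_n)}.\label{eq:quant}
\end{align}
Any measurable choice of minimizers is allowed. If $\Fhat$ denotes the empirical cdf of the residuals $\hat\eta_t$, then \eqref{eq:quant} says that $\Fhat(\hat\xi_{n,\alpha}-)\le\alpha\le\Fhat(\hat\xi_{n,\alpha})$.

We list the ten assumptions of BHS under their original numbers. The symbol $\nabla$ denotes differentiation in $\theta$, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix.

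\begin{assumption}[Compactness]\label{as:1}
The set $\Theta$ is compact.
\end{assumption}

\begin{assumption}[Stationarity and ergodicity]\label{as:2}
The solution $\{\epsilon_t\}$ of \eqref{eq:model} is strictly stationary and ergodic.
\end{assumption}

\begin{assumption}[Volatility process]\label{as:3}
Each map $\theta\mapsto\sigma(x;\theta)$, $x\in\R^\infty$, is continuous. There are $\underline\omega,s>0$ such that $\sigma_t(\cdot)>\underline\omega$ on $\Theta$ almost surely (a.s.) and $\EE[\sigma_t^s(\theta_0)]<\infty$. If $\sigma_t(\theta)=\sigma_t(\theta_0)$ a.s., then $\theta=\theta_0$.
\end{assumption}

\begin{assumption}[Initial conditions]\label{as:4}
Each map $\theta\mapsto\sigma(x;\theta)$ is twice continuously differentiable, and
\[
\sup_{\theta\in\Theta}\|\nabla^j\tilde\sigma_t(\theta)-\nabla^j\sigma_t(\theta)\|\le C_1\rho^t,\qquad j=0,1,2.
\]
Here $\rho\in(0,1)$, and $C_1$ is $\mathcal F_0$-measurable with a finite moment of some positive order.
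\end{assumption}

\begin{assumption}[Innovation process]\label{as:5}
The variable $\eta_t$ is independent of $\mathcal F_{t-1}$, with $\EE[\eta_t^2]=1$ and $\kappa=\EE[\eta_t^4]<\infty$. Moreover, $\xi_\alpha<0$, and $F$ has a density $f$ that is continuous and positive near $\xi_\alpha$.
\end{assumption}

\begin{assumption}[Interior]\label{as:6}
The point $\theta_0$ is interior to $\Theta$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:7}
If $v\in\R^r$ and $v'\nabla\sigma_t(\theta_0)=0$ a.s., then $v=0$.
\end{assumption}

\begin{assumption}[Monotonicity; not used in this paper]\label{as:8}
Each map $\theta\mapsto\sigma(x;\theta)$ is non-decreasing for the componentwise order.
\end{assumption}

\begin{assumption}[Moments]\label{as:9}
The suprema of
\[
\big(\sigma_t(\theta_0)/\sigma_t(\theta)\big)^a,\qquad \|\nabla\sigma_t(\theta)/\sigma_t(\theta)\|^b,\qquad \|\nabla^2\sigma_t(\theta)/\sigma_t(\theta)\|^c
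\]
over some neighborhood of $\theta_0$ are integrable.
\end{assumption}

\begin{assumption}[Scaling stability]\label{as:10}
For every interior point $\theta$ of $\Theta$ and all $\lambda$ near $1$ there is a $\theta_\lambda\in\Theta$, differentiable in $\lambda$, with $\sigma(\cdot\,;\theta_\lambda)=\lambda\sigma(\cdot\,;\theta)$.\footnote{BHS state this for all $\lambda>0$. Only the local version is needed.}
\end{assumption}

By the \emph{standing assumptions} we mean Assumptions \ref{as:1}--\ref{as:7}, \ref{as:9} and \ref{as:10} with $a=\pm6$, $b=6$ and $c=3$. They follow from the hypotheses of Theorem 3 of BHS, which are all ten assumptions with $a=\pm12$, $b=12$ and $c=6$.

Let $D_t(\theta)=\nabla\log\sigma_t(\theta)$, $D_t=D_t(\theta_0)$, $\Omega=\EE[D_t]$ and $J=\EE[D_tD_t']$. Assumption \ref{as:7} makes $J$ invertible. The distribution that the bootstrap has to reproduce is the following.

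\begin{theorem}[Asymptotic distribution; \citealp{FZ15}]\label{thm:orig}
Under the standing assumptions,
\[
\begin{pmatrix}\sqrt n(\hat\theta_n-\theta_0)\\ \sqrt n(\xi_\alpha-\hat\xi_{n,\alpha})\end{pmatrix}\overset{d}{\to}N(0,\Sigma_\alpha),\qquad
\Sigma_\alpha=\begin{pmatrix}\frac{\kappa-1}{4}J^{-1}&\lambda_\alpha J^{-1}\Omega\\ \lambda_\alpha\Omega'J^{-1}&\zeta_\alpha\end{pmatrix},
\]
where $p_\alpha=\EE[(\eta_t^2-1)\ind_{\{\eta_t\le\xi_\alpha\}}]$ and
\[
\lambda_\alpha=\xi_\alpha\frac{\kappa-1}{4}+\frac{p_\alpha}{2f(\xi_\alpha)},\qquad
\zeta_\alpha=\xi_\alpha^2\frac{\kappa-1}{4}+\frac{\xi_\alpha p_\alpha}{f(\xi_\alpha)}+\frac{\alpha(1-\alpha)}{f^2(\xi_\alpha)}.
\]
\end{theorem}

This result is known under somewhat weaker moment conditions. We do not use it; it comes out of the proof as a by-product.

\section{Bootstrap}\label{sec:boot}

Fixed-design schemes for volatility models are studied by \citet{Shimizu} and \citet{CPR}. Building on BHS, \citet{HT} treat the conditional Expected Shortfall. \citet{FZ22} establish stochastic equicontinuity of the residual empirical process in location-scale models, and \citet{FZ25} validate a residual bootstrap for systemic risk measures. The discreteness of resampled residuals is also an issue in regression, where \citet{NVK} resolve it by comparison with a smoothed bootstrap. No smoothing is needed below.

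\subsection{Fixed-design Residual Bootstrap}

\begin{algorithm}[Fixed-design residual bootstrap; BHS]\label{alg}\leavevmode
\begin{enumerate}
\item Given $\mathcal F_n$, draw $\eta_1^*,\dots,\eta_n^*$ independently from $\Fhat$, and put $\epsilon_t^*=\tilde\sigma_t(\hat\theta_n)\eta_t^*$.
\item Define $\hat\theta_n^*$ by \eqref{eq:qml} with $\epsilon_t^*$ in the numerator. The functions $\tilde\sigma_t(\cdot)$ remain those of the original sample.
\item Define $\hat\xi_{n,\alpha}^*$ by \eqref{eq:quant} with $\hat\eta_t^*=\epsilon_t^*/\tilde\sigma_t(\hat\theta_n^*)$ in place of $\hat\eta_t$.
\end{enumerate}
\end{algorithm}

We write ``$\overset{d^*}{\to}$ in probability'' if the bounded Lipschitz distance between the conditional law given $\mathcal F_n$ and the limit law tends to zero in probability. The symbols $o_p$, $O_p$ and $\pto$ refer to the \emph{joint} law of the data and the bootstrap draws. If $R_n=o_p(1)$, then $\PP[\|R_n\|>\delta\,|\,\mathcal F_n]\pto0$ for every $\delta>0$, because its expectation tends to zero. Such a remainder therefore does not affect $\overset{d^*}{\to}$ in probability.

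\subsection{Bootstrap Consistency}\label{sec:frame}

We give the original sample and the bootstrap sample a common notation.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline\hline
 & symbol & original setting & bootstrap setting\\ \hline
innovations & $u_t$ & $\eta_t$ & $\eta_t^*$\\
innovation cdf & $G_n$ & $F$ & $\Fhat$\\
parameters & $(\vartheta_n,q_n)$ & $(\theta_0,\xi_\alpha)$ & $(\hat\theta_n,\hat\xi_{n,\alpha})$\\
scale & $h_t$ & $\sigma_t(\theta_0)$ & $\tilde\sigma_t(\hat\theta_n)$\\
information & $\mathcal G_t$ & $\mathcal F_t$ & $\mathcal F_n\vee\sigma(\eta_1^*,\dots,\eta_t^*)$\\
estimators & $(\hat\vartheta_n,\hat q_n)$ & $(\hat\theta_n,\hat\xi_{n,\alpha})$ & $(\hat\theta_n^*,\hat\xi_{n,\alpha}^*)$\\
\hline\hline
\end{tabular}
\end{center}
In both settings the same functions $\tilde\sigma_t(\cdot)$ are fitted to the observations $h_tu_t$. The residuals are $\hat u_t=h_tu_t/\tilde\sigma_t(\hat\vartheta_n)$, and $\hat G_n$ denotes their empirical cdf. In both settings $\vartheta_n$ and $G_n$ are $\mathcal G_0$-measurable. For $1\le t\le n$ we have $\mathcal F_{t-1}\subset\mathcal G_{t-1}$, and $u_t$ is $\mathcal G_t$-measurable with conditional cdf $G_n$ given $\mathcal G_{t-1}$.

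Estimation perturbs the innovations multiplicatively, so we use a multiplicative local coordinate at $\xi_\alpha$:
\begin{align}\label{eq:local}
\tau_n(z)=\xi_\alpha e^{-z/\sqrt n},\qquad \Lambda_n(z)=\sqrt n\big(G_n(\tau_n(z))-\alpha\big),\qquad \gamma=-\xi_\alpha f(\xi_\alpha)>0.
\end{align}
Define $\hat\Lambda_n$ in the same way from $\hat G_n$. As $\xi_\alpha<0$, the functions $\tau_n$, $\Lambda_n$ and $\hat\Lambda_n$ are non-decreasing. Two conditions suffice to linearize the estimators.
\begin{itemize}
\item[(C1)] $\sqrt n(\vartheta_n-\theta_0)=O_p(1)$, $\int x^4\,dG_n=O_p(1)$ and $\PP[\int x^2\,dG_n=1]\to1$.
\item[(C2)] $\Lambda_n(z)-\Lambda_n(0)\pto\gamma z$ for each $z\in\R$, and $\sup_{z\in\R}|\Lambda_n(z)|/(1+|z|)=O_p(1)$.
\end{itemize}
Lemma \ref{lem:local} shows that (C2) passes from $\Lambda_n$ to $\hat\Lambda_n$. Since $\hat\Lambda_n$ in the original setting is $\Lambda_n$ in the bootstrap setting, this leads to one expansion valid in both.

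\begin{proposition}\label{prop}
Let the standing assumptions hold, and put
\[
S_n=\frac1{\sqrt n}\sum_{t=1}^nD_t(u_t^2-1),\qquad X_n=\frac1{\sqrt n}\sum_{t=1}^n\big(\ind_{\{u_t\le\xi_\alpha\}}-G_n(\xi_\alpha)\big).
\]
Both settings satisfy (C1) and (C2), and in both
\begin{align}\label{eq:expansion}
\begin{pmatrix}\sqrt n(\hat\vartheta_n-\vartheta_n)\\ \sqrt n(q_n-\hat q_n)\end{pmatrix}=L\begin{pmatrix}S_n\\X_n\end{pmatrix}+o_p(1),\qquad
L=\begin{pmatrix}\frac12J^{-1}&0\\ \frac12\xi_\alpha\Omega'J^{-1}&1/f(\xi_\alpha)\end{pmatrix}.
\end{align}
\end{proposition}

In the bootstrap setting, $S_n$ and $X_n$ are sums of conditionally independent terms. The central limit theorem then gives the main result, which contains Theorem 3 of BHS.

\begin{theorem}[Bootstrap consistency]\label{thm:boot}
Under the standing assumptions,
\[
\begin{pmatrix}\sqrt n(\hat\theta_n^*-\hat\theta_n)\\ \sqrt n(\hat\xi_{n,\alpha}-\hat\xi_{n,\alpha}^*)\end{pmatrix}\overset{d^*}{\to}N(0,\Sigma_\alpha)\qquad\text{in probability.}
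\]
\end{theorem}

\section{Concluding Remarks}\label{sec:concl}

The fixed-design residual bootstrap is consistent because the residuals inherit the properties of the innovations that are needed to linearize the estimator. Monotonicity of the volatility in the parameter plays no role, since the proof brackets the perturbation of each residual directly. The step from Theorem \ref{thm:boot} to the conditional VaR itself is a delta-method argument, for which we refer to Corollary 2 of BHS. For the volatility parameter alone, BHS also prove an almost sure version of bootstrap consistency (their Proposition 1). That refinement is not part of the joint theorem and is not pursued here.

The fixed design is essential to our argument, because it lets a single ergodic sequence $\sigma_t(\cdot)$ serve both settings. A recursive design would require, among other things, a law of large numbers for the regenerated volatilities.

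\appendix

\section{Proofs of Main Results}\label{app:main}

The standing assumptions are in force in both appendices. We write $\xi=\xi_\alpha$, and sums without limits run over $t=1,\dots,n$.

\begin{proof}[Proof of Proposition \ref{prop}]
In the original setting (C1) holds by Assumption \ref{as:5}. The function $y\mapsto F(\xi e^{-y})-\alpha$ is bounded, vanishes at $0$ and has derivative $\gamma$ there. Its absolute value is therefore at most a constant times $|y|$, and both parts of (C2) follow.

Lemmas \ref{lem:qml} and \ref{lem:local} thus apply to the original setting. Lemmas \ref{lem:qml}(i) and \ref{lem:mom} then give (C1) for the bootstrap setting, and Lemma \ref{lem:local}(ii) gives (C2). Hence Lemmas \ref{lem:qml} and \ref{lem:local} apply to the bootstrap setting as well.

The first row of \eqref{eq:expansion} is Lemma \ref{lem:qml}(i). For the second row, note that
\[
\sqrt n(\xi-q_n)=\Lambda_n(0)/f(\xi)+o_p(1).
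\]
In the original setting this is trivial, as $q_n=\xi$ and $\Lambda_n(0)=0$. In the bootstrap setting it is Lemma \ref{lem:local}(iii) for the original one. Subtracting it from Lemma \ref{lem:local}(iii) and using Lemma \ref{lem:local}(i) at $z=0$, we obtain
\[
\sqrt n(q_n-\hat q_n)=\frac{\hat\Lambda_n(0)-\Lambda_n(0)}{f(\xi)}+o_p(1)=\frac{X_n}{f(\xi)}+\xi\,\Omega'\sqrt n(\hat\vartheta_n-\vartheta_n)+o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
In the bootstrap setting write $(S_n',X_n)'=n^{-1/2}\sum Y_t$ with
\[
Y_t=\begin{pmatrix}D_t(\eta_t^{*2}-1)\\ \ind_{\{\eta_t^*\le\xi\}}-\Fhat(\xi)\end{pmatrix},
\]
and let $\EE^*=\EE[\,\cdot\,|\mathcal F_n]$. Given $\mathcal F_n$ the $Y_t$ are independent. By Lemma \ref{lem:mom}(ii) they are all centered with probability tending to one. The ergodic theorem and Lemma \ref{lem:mom}(i) give
\[
\frac1n\sum\EE^*[Y_tY_t']\pto\Upsilon=\begin{pmatrix}(\kappa-1)J&p_\alpha\Omega\\ p_\alpha\Omega'&\alpha(1-\alpha)\end{pmatrix}.
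\]
With the envelope $W_t$ of \eqref{eq:W} we have $\|Y_t\|^2\le W_t(1+\eta_t^{*4})$, and $\max_{t\le n}W_t=o(n)$ a.s.\ by \eqref{eq:erg}. For fixed $\delta,M>0$ and all large $n$ it follows that
\[
\frac1n\sum\EE^*\big[\|Y_t\|^2\ind_{\{\|Y_t\|^2>\delta n\}}\big]\le\Big(\frac1n\sum W_t\Big)\int_{|x|>M}(1+x^4)\,d\Fhat(x).
\]
The right side tends in probability to $\EE[W_t]\,\EE[(1+\eta_t^4)\ind_{\{|\eta_t|>M\}}]$, which vanishes as $M\to\infty$. So the left side is $o_p(1)$.

The hypotheses of the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdV}, namely centering, convergence of the average covariance and the Lindeberg condition, thus hold in probability. Every subsequence has a further subsequence along which they hold a.s.\ for all rational $\delta>0$. Hence $(S_n',X_n)'\overset{d^*}{\to}N(0,\Upsilon)$ in probability.

By Proposition \ref{prop} it remains to check that $L\Upsilon L'=\Sigma_\alpha$. Multiplying out gives the blocks $\frac{\kappa-1}4J^{-1}$, $\lambda_\alpha J^{-1}\Omega$ and
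\[
\Big(\xi^2\frac{\kappa-1}4+\frac{\xi p_\alpha}{f(\xi)}\Big)\Omega'J^{-1}\Omega+\frac{\alpha(1-\alpha)}{f^2(\xi)}.
\]
So we need the identity $\Omega'J^{-1}\Omega=1$, known from \citet{FZ15}. To verify it, apply Assumption \ref{as:10} at $\theta_0$. By Assumption \ref{as:3} the curve $\theta_\lambda$ passes through $\theta_0$ at $\lambda=1$; let $w$ be its derivative there. Differentiating $\sigma_t(\theta_\lambda)=\lambda\sigma_t(\theta_0)$ gives $D_t'w=1$. Hence $Jw=\Omega$ and $\Omega'J^{-1}\Omega=\Omega'w=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orig}]
In the original setting, $(S_n',X_n)'$ is $n^{-1/2}$ times a sum of $n$ stationary ergodic martingale differences with covariance matrix $\Upsilon$. Such a sum converges in law to $N(0,\Upsilon)$ \citep{Billingsley}. Now apply Proposition \ref{prop}.
\end{proof}

\section{Auxiliary Results and Proofs}\label{app:aux}

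\subsection{Preliminaries}

Let $\V$ be a closed ball around $\theta_0$ that lies in the interior of $\Theta$ and in the neighborhood of Assumption \ref{as:9}. Put $A_t(\theta)=\nabla^2\log\sigma_t(\theta)$ and
\begin{align}\label{eq:W}
W_t=\sup_{\theta,\vartheta\in\V}\frac{\sigma_t^2(\vartheta)}{\sigma_t^2(\theta)}\Big(1+\|D_t(\theta)\|^2+\|A_t(\theta)\|\Big).
\end{align}
Split the ratio at $\theta_0$ and note that $A_t(\theta)=\nabla^2\sigma_t(\theta)/\sigma_t(\theta)-D_t(\theta)D_t(\theta)'$. Assumption \ref{as:9} then bounds $W_t$ by a product of three variables with finite third moments, so $\EE[W_t]<\infty$ by H\"older's inequality. This is our only use of that assumption. Taking $\vartheta=\theta$ shows that $W_t$ dominates $1+\|D_t(\theta)\|^2$, $\|D_t(\theta)\|$ and $\|A_t(\theta)\|$ on $\V$. In particular,
\begin{align}\label{eq:lip}
\|D_t(\theta)-D_t\|\le W_t\|\theta-\theta_0\|,\qquad\theta\in\V.
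\end{align}

Call $\{x_t\}$ a \emph{weight} if $x_t$ is a fixed measurable function of $(\epsilon_{t-1},\epsilon_{t-2},\dots)$ and $\EE|x_t|<\infty$. For a weight the ergodic theorem gives, a.s.,
\begin{align}\label{eq:erg}
\frac1n\sum x_t\to\EE[x_t],\qquad\text{hence}\quad\max_{t\le n}|x_t|=o(n)\quad\text{and}\quad\sum x_t^2=o(n^2).
\end{align}
We also use two textbook facts.
\begin{itemize}
\item[(P)] If non-decreasing random functions on $\R$ converge pointwise in probability to a continuous deterministic function, then they converge in probability uniformly on compact sets. This is P\'olya's finite-grid argument.
\item[(D)] The empirical cdf $\mathbb G_n$ of $n$ iid draws from any cdf $G$ satisfies the Dvoretzky--Kiefer--Wolfowitz inequality $\PP[\sqrt n\sup_x|\mathbb G_n(x)-G(x)|>M]\le2e^{-2M^2}$ for all $M>0$ \citep{Massart}.
\end{itemize}
Lemmas \ref{lem:cheb}--\ref{lem:local} hold in either setting of Section \ref{sec:frame}. Write $\EE_{t-1}=\EE[\,\cdot\,|\mathcal G_{t-1}]$. The first lemma is a simple case of an inequality of \citet{Lenglart}.

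\begin{lemma}\label{lem:cheb}
Let $Z_t$ be $\mathcal G_t$-measurable, possibly depending on $n$, with $\EE_{t-1}[Z_t^2]<\infty$ a.s. If $\sum\EE_{t-1}[Z_t^2]$ is $o_p(1)$, respectively $O_p(1)$, then so is $\sum(Z_t-\EE_{t-1}[Z_t])$.
\end{lemma}

\begin{proof}
Keep the $t$-th summand only if $\sum_{j\le t}\EE_{j-1}[Z_j^2]\le\delta$, an event in $\mathcal G_{t-1}$. The resulting martingale has variance at most $\delta$. By Chebyshev's inequality, for all $\delta,M>0$,
\[
\PP\Big[\Big|\sum(Z_t-\EE_{t-1}[Z_t])\Big|>M\Big]\le\frac{\delta}{M^2}+\PP\Big[\sum\EE_{t-1}[Z_t^2]>\delta\Big].\qedhere
\]
\end{proof}

Suppose (C1) holds. Taking $Z_t=x_tu_t^2$ with $\mathcal G_{t-1}$-measurable $x_t$ shows that
\begin{align}\label{eq:mart}
\sum x_t(u_t^2-1)\ \text{ is $o_p(1)$, respectively $O_p(1)$, whenever }\sum x_t^2\text{ is.}
\end{align}
Together with \eqref{eq:erg} this gives
\begin{align}\label{eq:lln}
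\frac1n\sum x_tu_t^2\pto\EE[x_t]\qquad\text{for every weight }\{x_t\}.
\end{align}

\subsection{The Two Estimation Steps}

Put $v_n=\sqrt n(\hat\vartheta_n-\vartheta_n)$ and $d_t=\sqrt n\log(\tilde\sigma_t(\hat\vartheta_n)/h_t)$, so that $\hat u_t=u_te^{-d_t/\sqrt n}$. Let $T_n=\{t:n^{1/4}<t\le n\}$.

\begin{lemma}\label{lem:qml}
Under (C1):
\begin{itemize}
\item[(i)] $v_n=\frac12J^{-1}S_n+o_p(1)=O_p(1)$;
\item[(ii)] $\max_{t\in T_n}|d_t-D_t'v_n|/W_t=o_p(1)$;
\item[(iii)] $\max_{t\in T_n}|d_t|=o_p(\sqrt n)$ and $\max_{t\le n}|d_t|=O_p(\sqrt n)$.
\end{itemize}
\end{lemma}

\begin{proof}
We work on the event $\vartheta_n\in\V$, whose probability tends to one. Let
\[
g_t(\theta)=\log\frac{\sigma_t(\theta)}{\sigma_t(\vartheta_n)},\qquad Q_n(\theta)=\frac1n\sum\Big(\tfrac12u_t^2e^{-2g_t(\theta)}+g_t(\theta)\Big),
\]
so that $\nabla Q_n(\theta)=\frac1n\sum(1-u_t^2e^{-2g_t(\theta)})D_t(\theta)$. Define $\tilde Q_n$ in the same way from $\tilde g_t(\theta)=\log(\tilde\sigma_t(\theta)/h_t)$. Then $\hat\vartheta_n$ minimizes $\tilde Q_n$ over $\Theta$.

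\medskip\noindent\textit{Step 1: initial conditions.} Let $\tilde D_t(\theta)=\nabla\log\tilde\sigma_t(\theta)$ and
\[
m_t=\sup_{\theta\in\Theta}\Big|\log\frac{\tilde\sigma_t(\theta)}{\sigma_t(\theta)}\Big|+\sup_{\theta\in\V}\|\tilde D_t(\theta)-D_t(\theta)\|,\qquad K_t=\frac{W_t\sigma_t^2(\theta_0)}{\underline\omega^2}\ge1.
\]
Each $m_t$ is finite by continuity and compactness. On $\Theta$ we have $|\tilde g_t-g_t|\le2m_t$ and $e^{-2g_t}\le K_t$. For large $t$, Assumptions \ref{as:3} and \ref{as:4} give $\tilde\sigma_t\ge\underline\omega/2$. In view of the identity
\[
\tilde D_t(\theta)-D_t(\theta)=\frac{\nabla\tilde\sigma_t(\theta)-\nabla\sigma_t(\theta)-(\tilde\sigma_t(\theta)-\sigma_t(\theta))D_t(\theta)}{\tilde\sigma_t(\theta)},
\]
they then give $m_t\le6C_1\rho^tW_t/\underline\omega$. By \eqref{eq:erg}, $W_t$ and $\sigma_t^s(\theta_0)$ are $o(t)$. Thus, a.s., $W_t$ and $K_t$ grow at most polynomially and $m_t$ decays geometrically.

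Put $R_t=5m_te^{4m_t}K_tW_t$, which is $\mathcal F_{t-1}$-measurable and a.s.\ summable. Since $|e^{-2\tilde g_t}-e^{-2g_t}|\le4m_te^{4m_t}K_t$, the $t$-th summands of $\tilde Q_n$ and $Q_n$ differ by at most $R_t(1+u_t^2)$ on $\Theta$, and so do their gradients on $\V$. By \eqref{eq:mart}, $\sum R_t(1+u_t^2)=O_p(1)$. Therefore
\begin{align}\label{eq:init}
\sup_\Theta|\tilde Q_n-Q_n|+\sup_\V\|\nabla\tilde Q_n-\nabla Q_n\|=O_p(1/n).
\end{align}

\medskip\noindent\textit{Step 2: consistency.} Fix $\bar\theta\in\Theta\setminus\{\theta_0\}$. For large integers $k$ let
\[
x_t=k\wedge\inf\frac{\sigma_t^2(\vartheta)}{2\sigma_t^2(\theta)},\qquad y_t=k\wedge\inf\log\frac{\sigma_t(\theta)}{\sigma_t(\vartheta)},
\]
with infima over $\theta,\vartheta\in\Theta$ such that $\|\theta-\bar\theta\|<1/k$ and $\|\vartheta-\theta_0\|<1/k$. Both are weights, because $x_t\ge0$, $y_t\ge-\frac12\log K_t$ and $\EE[\log K_t]<\infty$. As $k\to\infty$, the sum $x_t+y_t$ increases to $\frac12e^{-2\ell}+\ell$, where $\ell=\log(\sigma_t(\bar\theta)/\sigma_t(\theta_0))$. This limit is at least $\frac12$, with equality only if $\ell=0$, and $\PP[\ell\ne0]>0$ by Assumption \ref{as:3}. By monotone convergence we can fix $k$ with $\EE[x_t+y_t]>\frac12$. Then, with probability tending to one and by \eqref{eq:lln},
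\[
\inf_{\|\theta-\bar\theta\|<1/k}Q_n(\theta)\ge\frac1n\sum(x_tu_t^2+y_t)\pto\EE[x_t+y_t]>\tfrac12.
\]
For any $\delta>0$, finitely many such balls cover $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\delta\}$. On the other hand, \eqref{eq:init} and \eqref{eq:lln} give $Q_n(\hat\vartheta_n)\le Q_n(\vartheta_n)+o_p(1)=\frac12+o_p(1)$. Hence $\hat\vartheta_n\pto\theta_0$.

\medskip\noindent\textit{Step 3: proof of (i).} We have $\nabla^2Q_n(\theta)=\frac1n\sum\big(A_t(\theta)+u_t^2B_t(\theta,\vartheta_n)\big)$ with
\[
B_t(\theta,\vartheta)=\frac{\sigma_t^2(\vartheta)}{\sigma_t^2(\theta)}\big(2D_t(\theta)D_t(\theta)'-A_t(\theta)\big).
\]
If both arguments are replaced by $\theta_0$, this average tends in probability to $2J$ by \eqref{eq:lln}. For small $\delta$, let $w_t(\delta)$ be the supremum of $\|A_t(\theta)-A_t(\theta_0)\|+\|B_t(\theta,\vartheta)-B_t(\theta_0,\theta_0)\|$ over $\theta,\vartheta$ within $\delta$ of $\theta_0$. For such arguments the replacement costs at most $\frac1n\sum w_t(\delta)(1+u_t^2)\pto2\EE[w_t(\delta)]$. Since $w_t(\delta)\le6W_t$, this limit vanishes as $\delta\to0$ by dominated convergence. Thus $\nabla^2Q_n=2J+o_p(1)$ uniformly on the segment from $\vartheta_n$ to $\hat\vartheta_n$.

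By Step 2, $\nabla\tilde Q_n(\hat\vartheta_n)=0$ with probability tending to one. Integrating the Hessian along the segment and using \eqref{eq:init}, we get
\[
(2J+o_p(1))v_n=-\sqrt n\,\nabla Q_n(\vartheta_n)+o_p(1)=\frac1{\sqrt n}\sum D_t(\vartheta_n)(u_t^2-1)+o_p(1).
\]
By \eqref{eq:lip}, (C1) and \eqref{eq:erg}, $\frac1n\sum\|D_t(\vartheta_n)-D_t\|^2\le O_p(n^{-2})\sum W_t^2=o_p(1)$. So \eqref{eq:mart} shows that the right side is $S_n+o_p(1)$. As $\frac1n\sum\|D_t\|^2=O_p(1)$, it also shows that $S_n=O_p(1)$. This proves (i).

\medskip\noindent\textit{Step 4: proof of (ii) and (iii).} Both $\vartheta_n$ and $\hat\vartheta_n$ lie within $O_p(n^{-1/2})$ of $\theta_0$. The mean value theorem for $g_t$ and \eqref{eq:lip} give
\[
|d_t-D_t'v_n|\le O_p(n^{-1/2})W_t+2\sqrt n\,m_t,
\]
where the $O_p$ term does not depend on $t$. Since $m_t$ decays geometrically, $\sqrt n\max_{t\in T_n}m_t\to0$ a.s., and (ii) follows. Since $\|D_t\|^2\le W_t$ and $\max_{t\le n}W_t=o(n)$, the same bound gives $|d_t|/\sqrt n\le o_p(1)+2m_t$ uniformly in $t\le n$, and (iii) follows.
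\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:local}
Under (C1) and (C2):
\begin{itemize}
\item[(i)] $\hat\Lambda_n(z)=\Lambda_n(0)+X_n+\gamma(z-\Omega'v_n)+o_p(1)$ for each $z\in\R$;
\item[(ii)] (C2) holds with $\hat\Lambda_n$ in place of $\Lambda_n$;
\item[(iii)] $\sqrt n(\xi-\hat q_n)=\hat\Lambda_n(0)/f(\xi)+o_p(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Delta_n(z)=\Lambda_n(z)-\Lambda_n(0)$. For a real sequence $x=\{x_t\}$ let
\[
N_n(x)=\frac1{\sqrt n}\sum I_t(x_t),\qquad I_t(z)=\ind_{\{u_t\le\tau_n(z)\}}-\ind_{\{u_t\le\xi\}},
\]
where a number is identified with a constant sequence. Each $I_t$ is non-decreasing and $I_t(0)=0$. Since $\hat u_t\le\tau_n(z)$ if and only if $u_t\le\tau_n(z-d_t)$, we have the exact identity
\begin{align}\label{eq:key}
\hat\Lambda_n(z)=\Lambda_n(0)+X_n+N_n(z-d).
\end{align}

\medskip\noindent\textit{Step 1: $N_n(x)\pto\gamma\EE[x_t]$ for every weight $x$.} By the second part of (C2),
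\[
\frac1n\sum|\Delta_n(x_t)-\gamma x_t|\le\sup_{|z|\le M}|\Delta_n(z)-\gamma z|+O_p(1)\,\frac1n\sum(1+|x_t|)\ind_{\{|x_t|>M\}},
\]
with an $O_p(1)$ factor that does not depend on $M$. The supremum is $o_p(1)$ by (C2) and (P). Letting $n\to\infty$ and then $M\to\infty$ shows that the left side is $o_p(1)$. For $Z_t=n^{-1/2}I_t(x_t)$ we therefore have
\[
\sum\EE_{t-1}[Z_t]=\frac1n\sum\Delta_n(x_t)\pto\gamma\EE[x_t],\qquad
\sum\EE_{t-1}[Z_t^2]=\frac1{n^{3/2}}\sum|\Delta_n(x_t)|\pto0,
\]
and Lemma \ref{lem:cheb} gives the claim.

\medskip\noindent\textit{Step 2: proof of (i).} Fix $\delta,M>0$ and a finite $\delta$-net of $\{v\in\R^r:\|v\|\le M\}$. Suppose that $\|v_n\|\le M$ and that the maximum in Lemma \ref{lem:qml}(ii) is at most $\delta$. A net point $v$ within $\delta$ of $v_n$ then satisfies $|d_t-D_t'v|\le2\delta W_t$ for all $t\in T_n$. At most $n^{1/4}$ indices lie outside $T_n$, so
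\[
N_n(z-D'v-2\delta W)-n^{-1/4}\le N_n(z-d)\le N_n(z-D'v+2\delta W)+n^{-1/4}.
\]
Step 1 applies simultaneously to the finitely many weights $z-D_t'v\pm2\delta W_t$. On the event considered it gives
\[
|N_n(z-d)-\gamma(z-\Omega'v_n)|\le3\gamma\delta\,\EE[W_t]+o_p(1).
\]
By Lemma \ref{lem:qml}, the limiting probability of this event can be made arbitrarily close to one, for all $\delta$, by the choice of $M$. As $\delta$ is arbitrary, the left side is $o_p(1)$. Now (i) follows from \eqref{eq:key}.

\medskip\noindent\textit{Step 3: proof of (ii).} Part (i) gives $\hat\Lambda_n(z)-\hat\Lambda_n(0)\pto\gamma z$, so only the growth bound remains. Given $\mathcal G_0$, the $u_t$ are iid with cdf $G_n$. Hence (D) shows that $X_n$ and $\sup_{z\in\R}|N_n(z)-\Delta_n(z)|$ are $O_p(1)$. By (C2),
\begin{align}\label{eq:growth}
\sup_{z\in\R}|N_n(z)|/(1+|z|)=O_p(1).
\end{align}
By Lemma \ref{lem:qml}, the event that $|d_t|\le MW_t$ for all $t\in T_n$ has probability arbitrarily close to one for large $M$ and $n$. On this event $|z-d_t|\le\max(2|z|,2MW_t)$ for $t\in T_n$, so that, for all $z$,
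\[
|N_n(z-d)|\le\big[N_n(2|z|)-N_n(-2|z|)\big]+\big[N_n(2MW)-N_n(-2MW)\big]+n^{-1/4}.
\]
The first bracket is at most $O_p(1)(1+|z|)$ by \eqref{eq:growth}, and the second is $O_p(1)$ by Step 1. The growth bound now follows from \eqref{eq:key}.

\medskip\noindent\textit{Step 4: proof of (iii).} Let $z_n=-\hat\Lambda_n(0)/\gamma$, which is $O_p(1)$ by (ii). By (ii) and (P), $\hat\Lambda_n(z_n\pm\delta)\pto\pm\gamma\delta$ for each $\delta>0$. With probability tending to one, therefore,
\[
\hat G_n(\tau_n(z_n-\delta))<\alpha<\hat G_n(\tau_n(z_n+\delta)),
\]
which forces $\tau_n(z_n-\delta)\le\hat q_n\le\tau_n(z_n+\delta)$. Since $\sqrt n(\xi-\tau_n(z))\to\xi z$ uniformly on compact sets and $\delta$ is arbitrary, $\sqrt n(\xi-\hat q_n)=\xi z_n+o_p(1)$. Finally, $\xi z_n=\hat\Lambda_n(0)/f(\xi)$.
\end{proof}

\subsection{Moments of the Residuals}

The last lemma concerns the original setting, where (C1) holds by assumption. Part (ii) is well known; see Remark 3 of BHS.

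\begin{lemma}\label{lem:mom}\leavevmode
\begin{itemize}
\item[(i)] If $\phi:\R\to\R$ has finitely many discontinuities and $\phi(x)/(1+x^4)$ is bounded, then $\int\phi\,d\Fhat\pto\EE[\phi(\eta_t)]$.
\item[(ii)] $\PP[\int x^2\,d\Fhat=1]\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\phi_\delta(x)=\sup_{|y|<\delta}|\phi(xe^y)-\phi(x)|$. By Lemma \ref{lem:qml}(iii), with probability tending to one,
\[
\frac1n\sum|\phi(\hat\eta_t)-\phi(\eta_t)|\le\frac1n\sum\phi_\delta(\eta_t)+\frac{O_p(1)}n\sum_{t\le n^{1/4}}(1+\eta_t^4)\pto\EE[\phi_\delta(\eta_t)].
\]
As $F$ is continuous, $\EE[\phi_\delta(\eta_t)]\to0$ for $\delta\to0$ by dominated convergence. The law of large numbers for $\phi(\eta_t)$ gives the claim.

(ii) By Lemma \ref{lem:qml}(i), $\hat\theta_n$ is interior to $\Theta$ with probability tending to one. Along the curve of Assumption \ref{as:10} associated with $\hat\theta_n$, the criterion in \eqref{eq:qml} equals $\frac1{2\lambda^2}\int x^2\,d\Fhat+\log\lambda$ plus a constant. It is minimal at $\lambda=1$, which forces $\int x^2\,d\Fhat=1$.
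\end{proof}

\begin{thebibliography}{99}

\bibitem[Bahadur(1966)]{Bahadur}
Bahadur, R.R. (1966). A note on quantiles in large samples. \emph{The Annals of Mathematical Statistics} 37(3), 577--580.

\bibitem[Beutner et~al.(2024)]{BHS}
Beutner, E., A.~Heinemann, and S.~Smeekes (2024). A residual bootstrap for conditional Value-at-Risk. \emph{Journal of Econometrics} 238, 105554. arXiv:1808.09125.

\bibitem[Bickel(1975)]{Bickel}
Bickel, P.J. (1975). One-step Huber estimates in the linear model. \emph{Journal of the American Statistical Association} 70, 428--434.

\bibitem[Bickel and Freedman(1981)]{BF}
Bickel, P.J. and D.A. Freedman (1981). Some asymptotic theory for the bootstrap. \emph{The Annals of Statistics} 9(6), 1196--1217.

\bibitem[Billingsley(1961)]{Billingsley}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society} 12, 788--792.

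\bibitem[Cavaliere et~al.(2018)]{CPR}
Cavaliere, G., R.S. Pedersen, and A.~Rahbek (2018). The fixed volatility bootstrap for a class of ARCH($q$) models. \emph{Journal of Time Series Analysis} 39, 920--941.

\bibitem[Francq and Zako{\"\i}an(2004)]{FZ04}
Francq, C. and J.M. Zako{\"\i}an (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10(4), 605--637.

\bibitem[Francq and Zako{\"\i}an(2015)]{FZ15}
Francq, C. and J.M. Zako{\"\i}an (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184(1), 158--173.

\bibitem[Francq and Zako{\"\i}an(2022)]{FZ22}
Francq, C. and J.M. Zako{\"\i}an (2022). Adaptiveness of the empirical distribution of residuals in semi-parametric conditional location scale models. \emph{Bernoulli} 28(1), 548--578.

\bibitem[Francq and Zako{\"\i}an(2025)]{FZ25}
Francq, C. and J.M. Zako{\"\i}an (2025). Inference on dynamic systemic risk measures. \emph{Journal of Econometrics} 247, 105936.

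\bibitem[Ghosh(1971)]{Ghosh}
Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{The Annals of Mathematical Statistics} 42(6), 1957--1961.

\bibitem[Heinemann and Telg(2018)]{HT}
Heinemann, A. and S.~Telg (2018). A residual bootstrap for conditional Expected Shortfall. arXiv:1811.11557.

\bibitem[Koul and Ossiander(1994)]{KO}
Koul, H.L. and M.~Ossiander (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. \emph{The Annals of Statistics} 22(1), 540--562.

\bibitem[Lenglart(1977)]{Lenglart}
Lenglart, E. (1977). Relation de domination entre deux processus. \emph{Annales de l'Institut Henri Poincar\'e, Section B} 13, 171--179.

\bibitem[Massart(1990)]{Massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{The Annals of Probability} 18(3), 1269--1283.

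\bibitem[Neumeyer and Van~Keilegom(2019)]{NVK}
Neumeyer, N. and I.~Van Keilegom (2019). Bootstrap of residual processes in regression: to smooth or not to smooth? \emph{Biometrika} 106, 385--400. arXiv:1712.02685.

\bibitem[Shimizu(2009)]{Shimizu}
Shimizu, K. (2009). \emph{Bootstrapping Stationary ARMA--GARCH Models}. Springer.

\bibitem[van~der Vaart(1998)]{vdV}
van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge: Cambridge University Press.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{The Annals of Mathematical Statistics} 20(4), 595--601.

\end{thebibliography}
\end{document}
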